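# DropBlock Leaks at the Border: Depth Scales of the Local Rademacher Complexity of Plain ReLU CNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** LocalDrop derives a regularizer for convolutional neural networks (CNNs) from an upper bound on their local Rademacher complexity under DropBlock. We ask how much this bound can gain from depth. We study bias-free ReLU CNNs without pooling or skip connections, on worst-case samples. The feature maps are $t\times t$, the kernels are $p\times p$, and $b\times b$ blocks are dropped in every layer at a rate $d$ below an absolute constant. When blocks must lie inside the map, as in DropBlock and LocalDrop, the bound is nearly attained for every block size. It suffices to use one channel, zero LocalDrop penalty, and a map whose side is linear in the depth. For one channel, or one mask shared by all channels, we also find the depth at which the complexity starts to vanish as $t$ grows. It is $e^{\Theta(t^2)}$ when $b$ is below a small multiple of $p/d$, and $e^{\Theta(t)}$ when $b$ is above a large multiple. In the second case it falls to $\Theta(\log t)$ if blocks may overhang the border.

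## 1 Introduction

Dropout is often ineffective in convolutional layers, because the neighbors of a dropped unit carry much of its information. DropBlock [1] responds by removing whole squares of the feature map. LocalDrop [2] places DropBlock inside a local Rademacher analysis. It restricts the second moment of each layer under the masks, and bounds the complexity through the keep rates and the trailing singular values of the kernels.

When those singular values vanish, which is the goal of the LocalDrop penalty, the bound for a class score reduces to $\sqrt\delta$. Here $\delta$ is the second moment allowed for the output. One would expect much better. If each unit is kept with probability $\theta$, a fixed route through $L$ layers survives with probability $\theta^L$, which suggests a bound of order $\theta^{L/2}\sqrt\delta$. A network might route its signal around isolated dropped units, but large blocks are designed to prevent that.

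We show that, at small drop rates, no block size prevents it. DropBlock uses only blocks that fit inside the map. A pixel on an edge therefore lies in at most $b$ blocks, while an interior pixel lies in $b^2$. Larger blocks take longer to avoid, but they also hit the edge less often, and the two effects cancel. We construct a single-channel network that uses this fact to carry a signal along the top row for exponentially many layers.

We complement the construction with upper bounds that hold for all weights. At small drop rates, the two sides locate a critical block size of order $p/d$ and give three depth scales, each determined up to absolute constants (in the exponent, for the two exponential scales). They also give a remedy. If blocks may overhang the border, the expected decay rate $\theta^{L/2}$ is recovered as $bd/p$ grows.

## 2 Related Works

### 2.1 Structured Dropout for CNNs

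Ghiasi et al. [1] introduced DropBlock, including the requirement that blocks lie inside the map. Lu et al. [2] wrote out the resulting nonuniform keep rate matrix. Their Theorem 2, the closest earlier result, uses that matrix only through its Frobenius norm. Drop probabilities near the border are also computed in [3], for calibration. Pal et al. [4] identified the regularizer induced by disjoint blocks in the last hidden layer. We know of no earlier lower bound on the local complexity of deep CNNs with DropBlock.

### 2.2 Theoretical Analyses of Noise and Depth

Gao and Zhou [5] studied the reduction of Rademacher complexity by dropout under norm constraints. Arora et al. [6] gave upper and lower bounds for two-layer networks in terms of the dropout regularizer. Schoenholz et al. [7] found that dropout limits signal propagation in wide random networks. Devlin and Sanders [8] studied when independent dropout disconnects a fully-connected network, and our upper bounds start from the same obstruction. In our setting the masks are correlated, the border matters, and a surviving path must be exploited by shared kernels that do not know the masks.

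Several tools have classical origins. Repeated local repair goes back to von Neumann [9] and Toom [10], and its combination with expanders appears in Pippenger [11]. Lemma 3 adapts the lowest-surface argument of Lipschitz percolation [12]. Winding a one-dimensional process through a box is familiar from the contact process [13]. The potential in Lemma 4 is suggested by the kinematic formulas of integral geometry [14].

## 3 Complexity Analysis

Let $\Omega=\{1,\dots,t\}^2$, let $\phi$ be the ReLU, and let $\otimes$ denote convolution with stride one and zero padding. Kernels are $p\times p$, where $p=2\rho+1\ge3$. We use the single-channel recursion of [2, Section 3.3], followed by one linear score:

$$
f^l=W^l\otimes\big(r^{l-1}\odot\phi(f^{l-1})\big)\quad(1\le l<L),\qquad
f^L=\big\langle W^L,\;r^{L-1}\odot\phi(f^{L-1})\big\rangle .
$$

Here $\phi(f^0)$ stands for the input $x\in\mathbb R^\Omega$, and $W^L$ is $t\times t$. The masks $r^0,\dots,r^{L-1}\in\{0,1\}^\Omega$ are independent. As in the analysis of [2], they are not renormalized.

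**Definition 1.** Let $t\ge2b$, $0<d\le1/2$ and $\gamma=d/b^2$. A block is a $b\times b$ square of $\mathbb Z^2$. A mask selects each eligible block independently with probability $\gamma$ and drops the union of the selected blocks. For *contained* masks, the blocks inside $\Omega$ are eligible. For *overhanging* masks, all blocks are eligible.

Contained masks are those of [1, 2], whose nominal drop rate equals $d\,(t-b+1)^2/t^2$. Under overhanging masks every pixel has keep rate $\theta=(1-\gamma)^{b^2}\in[1-d,e^{-d}]$. Ordinary dropout is the case $b=1$.

**Definition 2.** Fix positive $B,\delta^1,\dots,\delta^L$ and write $\delta=\delta^L$. Weights are admissible for a sample $x_1,\dots,x_n$ if $\frac1n\sum_i\mathbb E_r\|f^l(x_i)\|_2^2\le\delta^l$ for every $l$. With independent uniform signs $\epsilon_i$, let

$$
R_n(L)=\sup_{\sum_i\|x_i\|_F^2\le B^2}\ \mathbb E_\epsilon\sup_{W\text{ admissible}}\ \frac1n\sum_{i=1}^n\epsilon_i\,\mathbb E_r f^L(x_i).
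$$

Define $R_n^0(L)$ in the same way, allowing only matrices $W^l$ of rank at most two.

The localization is that of [2, Theorem 2]. Matrices of rank at most two have zero LocalDrop penalty for $h=2$, the truncation level used there for ResNet-50. Cauchy–Schwarz gives $R_n^0(L)\le R_n(L)\le\sqrt\delta$.

Two parameters govern the results:

$$
v=\min(b,\rho),\qquad \mu=db/v .
$$

A signal moving $v$ pixels per layer crosses a block in $b/v$ layers. During that time an interior pixel is hit by $\mu$ blocks on average. Under contained masks, an edge pixel is hit by at most $d/v$ blocks on average, however large $b$ is.

Throughout, $c\in(0,1/2]$ is a sufficiently small absolute constant, $C$ is a sufficiently large one, and $\eta\in(0,1)$ is arbitrary. All proofs are in the Appendix.

### 3.1 Lower Bounds

**Theorem 1.** *Suppose that the masks are contained and $d\le cv$. For every block size $b$:*

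*(a) if $t\ge Cb$ and $L\le(v/d)^{ct/b}$, then $R_n^0(L)\ge c\sqrt{\delta/n}$;*

*(b) if $t\ge CnbL/\eta$, then $R_n^0(L)\ge(1-\eta)\sqrt\delta$.*

Part (b) shows that $\sqrt\delta$ cannot be improved even by a constant factor. Its content lies in the size of the map: averaging over pixels with identity kernels would need $t$ exponential in $L$. Part (a) rules out decay to zero until the depth is exponential in $t/b$.

When blocks are small, the network can use the interior as well.

**Theorem 2.** *Suppose that $\mu\le c$. For either kind of mask:*

*(a) if $t\ge Cb$ and $L\le(1/\mu)^{c(t/b)^2}$, then $R_n^0(L)\ge c\sqrt{\delta/n}$;*

*(b) if $t\ge CnbL/\eta$, then $R_n^0(L)\ge(1-\eta)\sqrt\delta$.*

### 3.2 Upper Bounds and the Critical Depth

**Theorem 3.** *(a) For overhanging masks,*

$$
\sqrt{\frac{\delta}{2n}}\;\theta^{L/2}\ \le\ R_n^0(L)\ \le\ R_n(L)\ \le\ 2t\sqrt\delta\;\theta^{L/2}\exp\!\Big(L\sqrt{2\rho d/b}\Big).
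$$

*In particular, $R_n(L)\le2t\sqrt\delta\,e^{-dL/4}$ if $\mu\ge32$.*

*(b) For either kind of mask, $R_n(L)\le\sqrt\delta\exp\big(-\frac\omega2\lfloor\frac L{2t}\rfloor\big)$, where*

$$
\omega=\mu^{C(t/b)^2}\gamma^{Ct/b}\ \text{ if }\mu\le\tfrac12,\qquad
\omega=\gamma^{C}(d/v)^{Ct/b}\ \text{ if }\mu\ge32 .
$$

The upper bound in (a) decays exponentially once $b>4(p-1)/d$. The ratio of its exponent to that of the lower bound tends to one as $bd/p\to\infty$.

Dropout at rate $1-\theta$ has exactly the same keep rate matrix as overhanging DropBlock. For small $d$ and large $b$, the former obeys Theorem 2(b) while the latter decays exponentially. Thus no bound that sees the masks only through their keep rates can be accurate for both.

Let the *critical depth* $L^*$ be the largest $L$ with $R_n(L)\ge c\sqrt{\delta/n}$.

**Corollary 1.** *Fix $n,p,b,d$. For all sufficiently large $t$ the following hold, where $\asymp$ hides only absolute constants.*

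| Conditions | Masks | Critical depth |
|---|---|---|
| $\mu\le c$ | either kind | $\ln L^*\asymp(t/b)^2\ln(1/\mu)$ |
| $\mu\ge32$ and $d\le cv$ | contained | $\ln L^*\asymp(t/b)\ln(v/d)$ |
| $\mu\ge32$ | overhanging | $L^*\asymp(\ln t)/d$ |

*The same holds with $R_n^0$ in place of $R_n$.*

The first exponent is proportional to the area of the map and the second to its perimeter. The masks in the last two rows differ only within distance $b$ of the border.

### 3.3 An Extension to Multiple Channels

Now let the input and each hidden layer have $m$ channels. In $R_n^0$ the rank condition applies to every spatial slice, as in [2, Section 3.4]. Theorems 1 and 2 remain valid, because a network can ignore all channels but one. The remaining behavior depends on how the channels are masked.

**Theorem 4.** *(a) If all channels share one mask, then Theorem 3 and Corollary 1 hold for every $m$, with the same constants.*

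*(b) Suppose that $m\ge2$ channels have independent contained masks, with $b\ge7$ and $d\le0.11$. If $t\ge Cb$ and $L\le e^{ct/b}$, then $R_n^0(L)\ge c\sqrt{\delta/(bn)}$. If $t\ge Cnb^2L/\eta$, then $R_n^0(L)\ge(1-\eta)\sqrt\delta$.*

*(c) Suppose that $m\ge2$ channels have independent overhanging masks, with $d\le c$. If $b\le d^{-cm}$ and $t\ge CnbL/\eta$, then $R_n^0(L)\ge(1-\eta)\sqrt\delta$. If $b\ge16\rho(2/d)^{2m}$, then $R_n(L)\le2t\sqrt\delta\exp(-L(d/2)^m/4)$.*

The constant $c$ in Theorem 1 is very small. Part (b) shows that, with a second channel and a large map, the leak already occurs for $3\times3$ kernels at the standard drop rate $0.1$, for every $b\ge7$. Parts (a) and (c) show that channel masks matter even after the border is repaired. With a shared mask, blocks of size $O(p/d)$ give exponential decay at any width. With independent masks, the block size needed is exponential in the width.

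## 4 Construction

A single bias-free channel has no constant against which to clip its values, and it applies the same kernel at every pixel. If it copies a signal freely, the copies collide and their amplitudes become random. We avoid this by keeping all activations in $\{0,1\}$ for every realization of the masks.

Work on sites $\mathbb Z^D$, where $D\in\{1,2\}$. A site with value one is a *particle*, and masks and zero padding *delete* particles. A set of particles is *separated* if distinct particles have sup-distance at least three. For a signed coordinate vector $e$, let

$$
\Gamma_i=\{g\in\mathbb Z^D:\langle g,e\rangle=i,\ \|g-ie\|_\infty\le2\}.
$$

To *thin by $g$* is to apply $x(u)\leftarrow\phi\big(x(u)-x(u+g)\big)$ at all sites simultaneously. To thin by a set is to thin by its elements in turn.

> **Algorithm 1: A sweep in direction $e$**
>
> 1. Apply $x(u)\leftarrow\phi\big(x(u)+x(u-e)\big)$.
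> 2. Thin by $\Gamma_2$.
> 3. Apply $x(u)\leftarrow\phi\big(x(u)-x(u-e)+x(u-2e)\big)$.
> 4. Thin by $\Gamma_1$.
> 5. Thin by $\Gamma_2$.
> 6. Thin by $\Gamma_0\setminus\{0\}$.

Each operation has its taps in $w+\{-1,0,1\}^D$ for some $w\in\{-1,0,1\}^D$. We implement it with two $3\times3$ layers: the recentered kernel, and then a shift. Each kernel has at most two taps, or three taps in one row or column, so its rank is at most two. For $D=1$ only the middle row is used.

**Lemma 1.** *Start a sweep from a separated set $X$. Under arbitrary deletions between layers, all values stay in $\{0,1\}$ and the result is separated. Without deletions, the result is*

$$
X\cup\{u+3e:\ u\in X,\ X\cap(u+(\Gamma_3\cup\Gamma_4\cup\Gamma_5))=\emptyset\}.
$$

So each particle produces a new one if there is room. A *pass* consists of one sweep in each of the $2D$ directions, and a *round* consists of two passes. Let $K$ be the number of layers in a round, an absolute constant for each $D$, and put $H=K+71$.

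**Lemma 2.** *Suppose that a round starts from a separated set with a particle within Euclidean distance $71$ of a site $\zeta$. If no deletion occurs within sup-distance $H$ of $\zeta$, then the round ends with a particle within Euclidean distance $70$ of $\zeta$.*

The particles can therefore follow any target that moves one step per round and stays clear of the dropped blocks. The target is used only in the analysis, so it may depend on all the masks. The next lemma supplies it.

Consider a finite family of *obstacles*. An obstacle $o$ has a time $l_o\in\{1,\dots,J\}$, an interval $\{a_o,\dots,a_o+\beta-1\}\subset\mathbb Z$ and a weight $\pi_o$. It is randomly present or absent. Assume that:

- any set of distinct obstacles is entirely present with probability at most the product of their weights;
- the obstacles with a given pair $(l_o,a_o)$ have total weight at most $\alpha$.

**Lemma 3.** *Let $\lambda>0$ and suppose that $Q=\alpha\coth(\lambda/2)\sum_{i=1}^\beta e^{\lambda i}<1$. There are random integers $\xi_1,\dots,\xi_J\ge0$ with $|\xi_{j+1}-\xi_j|\le1$ such that $\xi_j$ lies in no present obstacle of time $j$, and*

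$$
\mathbb P(\xi_j>y)\le\frac{Q}{1-Q}\,e^{-\lambda y}\qquad(y\ge0).
$$

## 5 Conclusion

For plain ReLU CNNs at small drop rates, the LocalDrop bound is nearly attained at zero penalty, on maps of side linear in the depth and for every block size. The cause is the rule that blocks must fit inside the map. Removing that rule, sharing the mask across channels and taking $b>4(p-1)/d$ gives exponential decay in depth for all weights.

These are worst-case statements, and they do not say whether training finds such networks. We have not determined the critical depth for $c<\mu<32$. The dependence on $n$ at exponential depth, between $\sqrt{\delta/n}$ and $\sqrt\delta$, also remains open.

## 6 Appendix

Below, $c_0$ and $C_0$ are positive absolute constants that may change from line to line. The constants $c$ and $C$ are chosen last.

### 6.1 Proofs of Lemmas 1–3

**Proof of Lemma 1.** After thinning by $g$, no two particles differ by $g$. Deletions, shifts and further thinning preserve this property. Step 1 cannot produce the value two, since its input is separated. Step 3 cannot, since $2e\in\Gamma_2$. The offsets in Steps 4–6, together with their negatives, cover $\{-2,\dots,2\}^D\setminus\{0\}$. This proves the first claim.

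Now assume that there are no deletions. Every particle below has the form $u+ie$ with $u\in X$. When thinning by $\Gamma_k$, the particle $u'+i'e$ can remove $u+ie$ only if $u'-u\in\Gamma_{k+i-i'}$. By separation, this requires

$$
|k+i-i'|\ge3,\qquad\text{or}\qquad u'=u\ \text{ and }\ k+i-i'=0. \tag{1}
$$

Call $u\in X$ *blocked* if $X$ meets $u+\Gamma_3$, and *free* otherwise.

Step 1 gives $X\cup(X+e)$. In Step 2, (1) permits only $(i,i')=(1,0)$. Thus $u+e$ is removed exactly when $u$ is blocked.

Before the ReLU in Step 3, a blocked $u$ contributes $1,-1,1$ at $u,u+e,u+2e$. A free $u$ and its copy contribute $1,0,0,1$ at $u,\dots,u+3e$, because $(1+z)(1-z+z^2)=1+z^3$. These segments are disjoint: the next point of $X$ on the same line is at least three steps away, and at least four if $u$ is free. Step 3 therefore leaves $X$, the points $u+2e$ with $u$ blocked, and the points $u+3e$ with $u$ free.

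In Step 4 we have $i,i'\in\{0,2,3\}$. The case $u'=u$, $(i,i')=(2,3)$ cannot occur, since $u$ is not both blocked and free. So (1) permits only $(2,0)$ and $(3,0)$. Every point $u+2e$ is removed, and $u+3e$ is removed exactly when $X$ meets $u+\Gamma_4$.

In Step 5 only $(3,0)$ is possible, and $u+3e$ is removed exactly when $X$ meets $u+\Gamma_5$. In Steps 2, 4 and 5 the removing particle belongs to $X$ and is never removed, so the order of the offsets is immaterial. A removal in Step 6 would require $X$ to meet $u+\Gamma_3$ for some free $u$, which is impossible. ∎

**Proof of Lemma 2.** A layer moves information by at most one site in sup-distance. Deletions farther than $H$ from $\zeta$ therefore cannot affect the final values within distance $70$, and we may assume that there are none.

Let $u$ be a particle nearest to $\zeta$, put $\Delta=\zeta-u$, and choose $e$ with $\langle\Delta,e\rangle=\|\Delta\|_\infty$. By Lemma 1, a pass retains $u$ and ends with a particle at $u+g$ for some $g\in\Gamma_3\cup\Gamma_4\cup\Gamma_5$. We have $\langle\Delta,g\rangle\ge(3-2)\|\Delta\|_\infty\ge|\Delta|/\sqrt2$ and $|g|^2\le29$. For $|\Delta|\ge70$ it follows that

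$$
|\Delta-g|^2\le|\Delta|^2-\sqrt2\,|\Delta|+29\le\big(|\Delta|-\tfrac12\big)^2 .
$$

Two passes thus reduce a distance of at most $71$ to at most $70$. ∎

**Proof of Lemma 3.** Put $h_o(j)=a_o+\beta-|j-l_o|$. A *chain* is a sequence $o_1,\dots,o_k$ of distinct present obstacles such that $o_1$ contains $0$ and each $o_{i+1}$ contains $h_{o_i}(l_{o_{i+1}})$. Let $\xi_j$ be the maximum of $0$ and the values $h_o(j)$ over all $o$ that belong to a chain. This function of $j$ is 1-Lipschitz.

Suppose that a present obstacle $o$ of time $j$ contains $\xi_j$. Then $h_o(j)>\xi_j$, so $o$ belongs to no chain. But if $\xi_j=0$ it starts a chain, and otherwise it extends a chain ending at a maximizer. This is a contradiction.

Fix $j$. For a chain, set $g_1=a_{o_1}+\beta$ and $g_{i+1}=a_{o_{i+1}}+\beta-h_{o_i}(l_{o_{i+1}})$, so that $1\le g_i\le\beta$. Set $\tau_i=l_{o_{i+1}}-l_{o_i}$ for $i<k$, and $\tau_k=j-l_{o_k}$. These numbers determine all the times and intervals of the chain, and $h_{o_k}(j)=\sum_i(g_i-|\tau_i|)$. Hence

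$$
\mathbb E\sum_{\text{chains}}e^{\lambda h_{o_k}(j)}
\le\sum_{k\ge1}\Big(\alpha\sum_{g=1}^\beta e^{\lambda g}\sum_{\tau\in\mathbb Z}e^{-\lambda|\tau|}\Big)^k=\frac Q{1-Q}.
$$

Markov's inequality completes the proof. ∎

We mostly use the following consequence. Suppose that $\alpha\beta^2\le C_0\kappa$, where $\kappa$ is below a small absolute constant. Choose $\lambda$ with $e^{\lambda\beta}=\kappa^{-1/2}\ge e$. Then $\coth(\lambda/2)\le1+2/\lambda\le3\beta$, so $Q\le3\alpha\beta^2\kappa^{-1/2}\le1/5$. A union bound gives

$$
\mathbb P\big(\xi_J=0\ \text{ and }\ \max_j\xi_j\le Y\big)\ge\tfrac12
\qquad\text{whenever }J\le\kappa^{-Y/(2\beta)}. \tag{2}
$$

### 6.2 Proof of Theorem 1

*The network.* Take $D=1$ and identify the sites with every $v$-th pixel of the top row. Dilating the kernels by $v\le\rho$ preserves their ranks. Fix a stretch of $T\ge C_0b$ pixels of this row, and arrange that it contains the sites $-H,\dots,Y+H$, with $Y\ge T/(2v)$. The input has a particle at every third site of the stretch.

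Let $J=\lceil L/K\rceil$. Use $J-1$ rounds, followed by identity kernels. The masks $r^l$ with $(j-1)K\le l<jK$ are assigned time $j$. The score $Z$ counts the particles within $71$ sites of $0$ after the last mask.

*The obstacles.* Each pair of a mask and an eligible block meeting the top row defines an obstacle of weight $\gamma$, present when the block is selected. The block contains at most $\lceil b/v\rceil$ consecutive sites. Let its obstacle start $H$ before the first of them and have length $\beta=\lceil b/v\rceil+2H\le C_0b/v$.

A contained block that meets the top row has only one possible vertical position. Hence at most $v$ blocks have a given first site. We may take $\alpha=Kv\gamma$, and then

$$
\alpha\beta^2\le C_0\,d/v,\qquad Y/\beta\ge c_0T/b .
$$

Apply (2) with $\kappa=d/v$. On its event, no deletion of time $j$ occurs within $H$ of $\xi_j$. By Lemmas 1 and 2 and induction, time $j$ starts with a particle within distance $71$ of $\xi_j$. The final identity layers retain this particle. Therefore

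$$
0\le Z\le A,\qquad \mathbb P(Z\ge1)\ge\tfrac12 \tag{3}
$$

holds with $A=143$, provided that $L\le(v/d)^{c_0T/b}$. Note that (3) implies $\mathbb EZ^2\le A\,\mathbb EZ\le2A(\mathbb EZ)^2$.

*Part (a).* By positive homogeneity, we may scale the input down and the last layer up without changing the score. This satisfies the constraints involving $B,\delta^1,\dots,\delta^{L-1}$. Take $n$ copies of the input, and multiply the last layer by $\pm\sqrt{\delta/\mathbb EZ^2}$. Khintchine's inequality $\mathbb E|\sum_i\epsilon_i|\ge\sqrt{n/2}$ gives

$$
R_n^0(L)\ge\sqrt{\frac\delta{2n}}\cdot\frac{\mathbb EZ}{\sqrt{\mathbb EZ^2}} . \tag{4}
$$

With $T=t$, this proves (a).

*Part (b).* Take $T=C_0bL$, which meets the condition for (3), and let $M=\lceil A/\eta\rceil$. Place $nM$ horizontal translates of the construction, at least $4bL$ columns from one another and from the sides of the map. They fit when $t\ge CnbL/\eta$.

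Each score depends only on the input and the masks within $bL$ columns of its stretch. The scores of filled translates are therefore independent and identically distributed, and an empty translate has score zero.

Assign $M$ translates to each example, and let $x_i$ fill only its own. The sum $S$ of its scores satisfies

$$
\mathbb ES^2\le(1+2A/M)(\mathbb ES)^2\le(1+2\eta)(\mathbb ES)^2 .
$$

Given the signs, weight the scores assigned to example $i$ by $\epsilon_i\sqrt{\delta/\mathbb ES^2}$. The last layer has rank one and the weights are admissible. For every $i$,

$$
\epsilon_i\,\mathbb E_rf^L(x_i)\ge\sqrt{\delta/(1+2\eta)}\ge(1-\eta)\sqrt\delta .\qquad\blacksquare
$$

### 6.3 Proof of Theorem 2

Take $D=2$ and identify the sites with a sublattice of spacing $v$. Work in a $T\times T$ square of pixels, where $T\ge C_0b$. The input has particles at the sites of $3\mathbb Z^2$ in this square. Arrange the layers and times as in Section 6.2.

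Put $w=\lceil b/v\rceil+2H$ and $\beta=2w$. Let $\sigma(-\beta),\dots,\sigma(Y)$ be a nearest-neighbor path that runs back and forth along horizontal segments $w$ sites apart, joined at alternate ends. Make these segments at least $w$ long, and keep all sites within sup-distance $H$ of the path inside the square. We can take $Y\ge c_0(T/v)^2/w$, so $Y/\beta\ge c_0(T/b)^2$. Nonadjacent straight segments of the path are at sup-distance at least $w$. Hence

$$
\|\sigma(y)-\sigma(y')\|_\infty<w\quad\Longrightarrow\quad|y-y'|<\beta .
$$

Say that a block *threatens* $y$ if it contains a site within sup-distance $H$ of $\sigma(y)$. If $a$ is the first position that it threatens, then all positions that it threatens lie in $\{a,\dots,a+\beta-1\}$. Use this interval as its obstacle, once for each mask, with weight $\gamma$. Blocks with $a=-\beta$ threaten only negative positions and can be ignored.

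If $a>-\beta$, the block contains a site $z$ within $H$ of $\sigma(a)$, but it does not contain the neighboring site $z+\sigma(a-1)-\sigma(a)$. At most $bv$ blocks do this for a given $z$. We may therefore take $\alpha=K(2H+1)^2bv\gamma$, and then $\alpha\beta^2\le C_0\mu$.

Apply (2) with $\kappa=\mu$, and use $\sigma(\xi_j)$ as the target in Lemma 2. Let $Z$ count the final particles within sup-distance $71$ of $\sigma(0)$. Then (3) holds with $A=143^2$ whenever $L\le(1/\mu)^{c_0(T/b)^2}$. Both parts now follow from (3) as in Section 6.2. All counting windows occupy the same rows, so the last layer again has rank one. ∎

### 6.4 Proof of Theorem 3 and Corollary 1

A *kept path* is a sequence of pixels, one for each of several consecutive masks, such that each pixel is kept by its mask and successive pixels have sup-distance at most $\rho$. Let $P_L$ be the probability that $\Omega$ contains a kept path through all $L$ masks. Without such a path $f^L=0$, because there are no biases. Thus $|\mathbb E_rf^L|^2\le P_L\,\mathbb E_r(f^L)^2$, and

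$$
R_n(L)\le\sqrt{\delta P_L}. \tag{5}
$$

**Lemma 4.** *Consider $\ell$ independent overhanging masks on all of $\mathbb Z^2$, and a rectangle with sides at most $a$. The probability that some kept path through these masks starts within sup-distance $\rho$ of the rectangle is at most*

$$
\Big(1+a\sqrt{d/(2\rho b)}\Big)^2\Lambda^\ell,\qquad\text{where }\ \Lambda=\theta\exp\!\big(2\sqrt{2\rho d/b}\big).
$$

*Proof.* For a finite set $U\subset\mathbb Z^2$ define

$$
\Phi_{s_1,s_2}(U)=\sum_{u\in U}\prod_{j=1}^2\big(1+s_j\mathbf 1[u+e_j\notin U]\big),\qquad \Phi_s=\Phi_{s,s}.
$$

This is a weighted count of area, edges and corners.

First let $U'=U+\{0,\dots,2\rho\}e_1$. Charge each $u'\in U'$ to the point $u=u'-ie_1\in U$ with the least $i\ge0$. The second factor of $u'$ is at most that of $u$, since $u+e_2\in U$ implies $u'+e_2\in U'$.

If $u+e_1\in U$, only $u$ itself is charged to $u$, and its first factor is one. Otherwise at most $2\rho+1$ points are charged to $u$. Among them only $u+2\rho e_1$ can have first factor $1+s_1$, so their first factors sum to at most $1+s_1+2\rho$. Hence $\Phi_{s_1,s_2}(U')\le\Phi_{s_1+2\rho,s_2}(U)$. Repeating this in the other direction and translating, we get

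$$
\Phi_s\big(U+\{-\rho,\dots,\rho\}^2\big)\le\Phi_{s+2\rho}(U). \tag{6}
$$

Next let $O$ be the set kept by one mask, and put $q=b\gamma=d/b$. Given $u\in O$, the pixel $u+e_j$ is dropped only if one of the $b$ blocks containing it but not $u$ is selected. These families of blocks are disjoint for $j=1,2$. The two events are thus conditionally independent, each with probability at most $q$. Consequently

$$
\mathbb E\,\Phi_s(U\cap O)\le\theta(1+sq)^2\,\Phi_{s/(1+sq)}(U). \tag{7}
$$

Put $\chi=\sqrt{2\rho q}$ and choose $s$ with $1+sq=e^\chi$. Then

$$
s-\frac s{1+sq}=\frac{4\sinh^2(\chi/2)}q\ge2\rho,\qquad s\ge\frac\chi q=\sqrt{2\rho b/d}.
$$

The set of path endpoints starts from the rectangle and evolves by dilation followed by masking. By (6) and (7), each step multiplies its expected potential $\Phi_s$ by at most $\theta e^{2\chi}=\Lambda$. The rectangle has potential at most $(a+s)^2$. Every nonempty finite set has potential at least $s^2$, contributed by a point of maximal coordinate sum. Markov's inequality proves the lemma. ∎

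*Part (a).* Lemma 4 with the rectangle $\Omega$ gives $P_L\le4t^2\Lambda^L$, and (5) gives the upper bound. If $\mu\ge32$, then $v=\rho$ and $\Lambda\le\exp(-d+d\sqrt{8/\mu})\le e^{-d/2}$. For the lower bound, apply (4) with identity kernels and a single pixel. The score is then Bernoulli with mean $\theta^L$.

*Part (b).* We show that $2t$ consecutive masks admit no kept path with probability at least $\omega$. Independence and (5) then give the claim.

Partition $\{1,\dots,t\}$ into $N\le5t/b$ intervals of length $\lceil b/4\rceil$, the last possibly shorter. Call an interval *inner* if it meets $[b,t-b+1]$. At most seven intervals are not inner. A *tile* is a product of two intervals.

Let $k=\lceil b/(8\rho)\rceil$, so that $b/(8v)\le k\le t$. During $k$ consecutive masks, a path moves at most $\rho(k-1)<b/8$. Call a tile *erased* if one of these masks selects a block containing all pixels of $\Omega$ within sup-distance $\rho(k-1)$ of the tile. No kept path through these masks starts in an erased tile.

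An interval enlarged by $\rho(k-1)$ on each side lies in at least $b/2$ intervals of length $b$. If the original interval is inner, all of these lie in $[1,t]$. In any case, its enlargement clipped to $[1,t]$ lies in at least one interval of length $b$ inside $[1,t]$. Since $1-(1-\gamma)^i\ge\frac12\min(1,\gamma i)$, a tile is erased with probability at least

- $\frac12\min(1,\mu/32)$, if both of its intervals are inner;
- $d/(64v)$, if at least one is inner;
- $\gamma$, in all cases.

Erasure is an increasing event in the independent block selections. By Harris's inequality [15], the probability of an intersection of such events is at least the product of their probabilities.

If $\mu\le1/2$, all tiles are erased with probability at least $(\mu/64)^{N^2}\gamma^{14N}$. This gives the first value of $\omega$.

If $\mu\ge32$, first expose $t$ masks. Call a tile *reached* if a kept path through them ends within sup-distance $\rho$ of the tile, and let $V$ be the number of reached tiles.

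Define the *level* of a tile as the largest $j\ge1$ such that its $jb$-neighborhood lies in $[b,t-b+1]^2$, or as zero if there is no such $j$. Each level has at most $C_0N$ tiles. On $[b,t-b+1]^2$, both kinds of mask have the law used in Lemma 4. For a tile of level $j\ge1$, apply that lemma backwards in time to the last $\lfloor jb/\rho\rfloor\le t$ masks. The tile is reached with probability at most $(1+\sqrt\mu)^2e^{1/2-j\mu/2}$. Summing over levels gives $\mathbb EV\le C_0N$.

The next $k$ masks are independent of the first $t$. By Harris's and Jensen's inequalities, they erase all reached tiles with probability at least

$$
\gamma^{49}\,\mathbb E\Big(\frac d{64v}\Big)^{V}\ \ge\ \gamma^{49}\Big(\frac d{64v}\Big)^{C_0N}.
$$

Since $d/v\le1/2$, this gives the second value of $\omega$. ∎

*Proof of Corollary 1.* Theorem 3(b) gives $L^*\le2t\big(1+2\omega^{-1}\ln(\sqrt n/c)\big)$. For large $t$, this matches Theorem 2(a) in the first row and Theorem 1(a) in the second.

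In the third row, Theorem 3(a) gives $L^*\le(4/d)\ln(2t\sqrt n/c)$. For the reverse inequality, use identity kernels and sum at least $(t/b)^2$ pixels with pairwise sup-distance at least $b$, each with input one. The score is binomial with success probability $\theta^L\ge e^{-2dL}$. For $L\le d^{-1}\ln(t/b)$ its mean is at least one, so $\mathbb EZ^2\le2(\mathbb EZ)^2$. Then (4) gives $R_n^0(L)\ge\frac12\sqrt{\delta/n}$. ∎

### 6.5 Proof of Theorem 4

*Part (a).* With a shared mask, (5) holds for any number of channels. The rest of the proof of the upper bounds concerns only the masks. The lower bounds use one channel.

For the other parts, call the sum of a fixed pair of channels at a pixel a *register*. Given registers $y,y'\in\{0,1\}$, the two channels $\phi(y)$ and $\phi(y'-y)$ form a register equal to $\max(y,y')$. Masking leaves its value in $\{0,1\}$. We work in the top row, so all slices have rank at most one.

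*Part (b).* Use one register per pixel, initially equal to one at positions $0,\dots,Y+1$. Each layer replaces the register at $u$ by the maximum of those at $u-1$ and $u+1$. Give each mask its own time, so that $J=L$.

A block in either channel that covers positions $a,\dots,a+b-1$ defines the obstacle $\{a-1,\dots,a+b-1\}$. Thus $\beta=b+1$, $\alpha=2\gamma$ and $\alpha\beta^2\le0.22\,(8/7)^2$. Take $\lambda=1.6/\beta\le0.2$. Then

$$
Q=\alpha\beta^2\cdot\frac{e^{1.6}-1}{1.6^2}\cdot\frac\lambda{1-e^{-\lambda}}\cdot\lambda\coth\frac\lambda2
\ \le\ 0.2874\cdot1.545\cdot1.104\cdot2.007<0.99,
$$

because the last two factors increase with $\lambda$.

Let $\xi_j'$ be the element of $\{\xi_j,\xi_j+1\}$ with the parity of $j$. This path takes steps $\pm1$ and is kept in both channels. It therefore carries the value one whenever $\max_j\xi_j\le Y$.

By Lemma 3, $\mathbb P(\xi_L>4\beta)\le99e^{-6.4}<1/4$, and $\mathbb P(\max_j\xi_j>Y)\le1/4$ once $Y\ge C_0b\ln(2L)$. The sum of the final registers at positions $0,\dots,4\beta+1$ then satisfies (3) with $A\le C_0b$. Both claims follow from (3) as in Section 6.2.

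*Part (c), upper bound.* Call a pixel kept if at least one channel keeps it. Then (5) still holds. In the proof of (7), condition on the set of channels that keep $u$, and choose the first of them. If $u+e_j$ is not kept, then this channel drops it. So (7) and Lemma 4 hold with $\theta$ replaced by $1-(1-\theta)^m\le\exp(-(d/2)^m)$. The assumption on $b$ gives $2\sqrt{2\rho d/b}\le\frac12(d/2)^m$, which proves the bound.

*Part (c), lower bound.* Use $M=\lfloor m/2\rfloor\ge m/3$ registers per pixel. There are permutations $\psi_1,\dots,\psi_9$ of $\{1,\dots,M\}$ such that

$$
\Big|\bigcup_k\psi_k^{-1}(U)\Big|\ge3M/4\qquad\text{whenever }|U|\ge M/2 .
$$

Indeed, nine random permutations all map a given set of size at least $M/4$ outside a given $U$ with probability at most $2^{-9M/4}$, and there are at most $4^M$ pairs of sets.

A round now has eleven layers. Layer $k\le9$ replaces register $i$ by the maximum of registers $i$ and $\psi_k(i)$. Layers ten and eleven replace each register by its maximum with the same register at the left and right neighboring pixel, respectively.

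Suppose that a round starts with at least $M/2$ ones at a pixel $u$, and let $|u'-u|\le1$. At least $3M/4$ registers at $u'$ have a route from one of these ones. Choose for each such register $i$ a route that stays in $\psi_k(i)$ until layer $k$ and in $i$ afterwards. At each mask these routes occupy a single pixel, and each register lies on at most ten of them. If each of the eleven masks drops at most $M/440$ channels at $u$ and at $u'$, then at most $M/4$ routes are cut. The round then ends with at least $M/2$ ones at $u'$.

Partition the row into intervals of $b$ pixels. Each interval, enlarged by one pixel on both sides, defines one obstacle per round, with $\beta=b+2$. It is present if some mask of that round drops more than $M/440$ channels at some pixel of the original interval. This has probability at most $P=11b\,2^md^{m/1320}$.

The obstacles of even-numbered intervals are mutually independent, as are those of odd-numbered intervals. Any $k$ obstacles are therefore all present with probability at most $P^{k/2}$, and we may take $\alpha=\sqrt P$. If $d\le c$ and $b\le d^{-cm}$, then

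$$
\alpha\beta^2\le30\big(\sqrt2\,d^{\,1/2640-5c/2}\big)^m,
$$

which is as small as we wish when $c$ is small.

Apply (2) with $Y=2\beta L$, starting from all ones at positions $0,\dots,Y$. Use identity kernels during the last time period, which loses at most $11M/440$ further registers. With probability at least $1/2$, position $0$ ends with at least $M/4$ ones. Their number, multiplied by $4/M$, satisfies (3) with $A=4$. The argument for Theorem 1(b) completes the proof. ∎
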